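# Beyond Lexicographic Ranking Supermartingales: Soundness of Size-Change Rules Is Π⁰₅-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lexicographic ranking supermartingales prove almost-sure termination from a fixed pattern of inequalities between finitely many quantities and their expected values after one step. For non-probabilistic programs, the size-change principle generalizes the lexicographic pattern and can be checked in polynomial space. We ask how far the probabilistic rule can be generalized in the same direction. We consider size-change rules whose components are non-negative reals and whose inequalities hold in conditional expectation. A rule is sound if every stochastic process obeying it terminates almost surely. We show that soundness is $\Pi^0_5$-complete. The lower bound holds even for rules that satisfy the classical size-change condition and use one fixed set of size-change graphs. Consequently, no effective proof system yields exactly the sound rules, even with an oracle for almost-sure termination of discrete programs. Moreover, some rules fail on an affine program with nondeterministic assignments but have no computable counterexample.

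## 1 Introduction

*Lexicographic ranking supermartingales.* A ranking supermartingale is a non-negative quantity whose expected value drops by a constant in each step of a probabilistic program [7, 13]. Agrawal, Chatterjee and Novotný [2] extended this notion to vectors. In a lexicographic ranking supermartingale (LexRSM), each step decreases some component in expectation and does not increase the earlier ones. Their central theorem concerns arbitrary stochastic processes: this pattern of inequalities forces almost-sure termination. They propose carrying further lexicographic methods over to probabilistic programs.

*Size-change rules.* A natural next step is to let the inequalities relate different components, in an arbitrary finite pattern. Without probability, this leads to the size-change principle of Lee, Jones and Ben-Amram [19]. Its termination condition is PSPACE-complete, and every pattern that satisfies it has a ranking function built from minima, maxima and lexicographic tuples [18]. The ideal improvement of the theorem of [2] would be a similar description of the patterns that are sound in expectation. We determine exactly how complicated such a description must be.

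*Our contributions.* Throughout, components are non-negative reals, and the choice of the next transition may depend on the past, as in [2].

1. *Upper bound.* Soundness quantifies over all stochastic processes, so it is not evidently an arithmetical property. We characterize unsoundness by finite processes that return almost to their starting point. This puts soundness in $\Pi^0_5$ (Section 3).
2. *Lower bound.* Soundness is $\Pi^0_5$-hard, even when the size-change graphs are fixed and the classical condition holds (Sections 4–6). Thus validating a rule is three levels harder than almost-sure termination of a program with discrete probabilistic choice, which is $\Pi^0_2$-complete [16].
3. *Consequences.* Every $\Sigma^0_5$ criterion that accepts only sound rules misses infinitely many of them. The unsound rules of our reduction fail on affine programs with nondeterministic assignments, but infinitely many of them have no computable counterexample (Section 7).

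*Key ideas.* The lower bound encodes statements of the form "there is $b$ such that, for all $k$, the recursively enumerable set $W_{b,k}$ is cofinite". A non-terminating process has to keep presenting members of $W_{b,k}$, with $b$ bounded and $k$ tending to infinity. The difficulty is that a rule controls $b$ and $k$ only in conditional expectation. The process can therefore gamble on an illegal value, and retry when the gamble fails. Our rule forces it to win many gambles in a row and limits the number of attempts.

## 2 Preliminaries

### 2.1 Basic Notions

Vectors are compared componentwise, and $x+c$ denotes $x$ with the number $c$ added to every entry. Conditional expectations of non-negative variables take values in $[0,\infty]$.

We use Lévy's upward theorem, and the convergence and optional stopping theorems for non-negative supermartingales. The last two remain valid for a finite but non-integrable initial value, by restriction to the events on which that value is bounded.

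A set is $\Sigma^0_5$ if it is defined by a prefix $\exists\forall\exists\forall\exists$ of number quantifiers before a decidable predicate. It is $\Pi^0_5$ if its complement is $\Sigma^0_5$. Hardness refers to computable many-one reductions, and r.e. means recursively enumerable.

### 2.2 Size-Change Rules

**Definition 2.1 (Rule).** A *size-change rule* has finite sets of *locations*, *components* and *transitions*. The set of components is denoted by $V$. Each transition $a$ has a source location $\mathrm{src}(a)$, a target location $\mathrm{tgt}(a)$, and a *size-change graph*, which is a set of *arcs* $(p,w,q)\in V\times\{0,1\}\times V$. An arc is *strict* if $w=1$.

**Definition 2.2 (Instance, soundness).** An *instance* of a rule consists of a probability space with a filtration $(\mathcal F_t)$, a stopping time $T$, an adapted process $X_t\in[0,\infty)^V$, and $\mathcal F_t$-measurable transitions $A_t$ defined on $\{T>t\}$. We require $\mathrm{tgt}(A_t)=\mathrm{src}(A_{t+1})$ on $\{T>t+1\}$. For every arc $(p,w,q)$ of every transition $a$, we require
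$$\mathbb E[X_{t+1}[q]\mid\mathcal F_t]\le X_t[p]-w\qquad\text{a.s. on }\{T>t,\ A_t=a\}.$$
A *counterexample* is an instance with $\mathbb P(T=\infty)>0$. The rule is *sound* if it has no counterexample.

The following operations turn instances into instances:

- replacing $T$ by a smaller stopping time;
- lowering $X_t$ on $\{T\le t\}$, keeping it adapted and non-negative;
- adding a non-negative constant to all components;
- conditioning on an $\mathcal F_t$-measurable subset of $\{T>t\}$ and discarding the first $t$ steps.

A *thread* of a path of transitions starts at some position and follows one arc of each subsequent transition. The classical *size-change condition* [19] says that every infinite path has a thread with infinitely many strict arcs.

**Example 2.3.** Take one location, components $1,\dots,n$, and transitions $a_1,\dots,a_n$. Give $a_j$ the arcs $(j,1,j)$ and $(i,0,i)$ for $i<j$. The instances are the strict LexRSMs with decrement 1, and the rule is sound by [2, Section 3].

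**Example 2.4.** Take one location, components $x,y$, and transitions $a_x,a_y$, where $a_p$ has the arcs $(p,1,x)$ and $(p,1,y)$. The size-change condition holds, since a thread can always move to the component named by the next transition. Yet the rule is unsound. Let the $X_t$ be independent and uniform on $\{(2,0),(0,2)\}$, let $A_t$ name the component equal to 2, and let $T=\infty$. This reflects the familiar fact that expectation does not commute with maximum.

Our main result is the following.

**Theorem 2.5.** *The set of sound size-change rules is $\Pi^0_5$-complete. Hardness holds for each of the following two classes:*

1. *rules that satisfy the size-change condition and take their components and graphs from fixed finite sets;*
2. *rules with a single location and arbitrarily many components.*

## 3 The Upper Bound

For a location $\ell$, vectors $x,y$ and $\varepsilon>0$, write $\mathrm{Go}(\ell,x,y,\varepsilon)$ if there is an instance on a finite probability space with $1\le T<\infty$, $\mathrm{src}(A_0)=\ell$, $X_0\le x$, and
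$$\mathbb P\big(\mathrm{tgt}(A_{T-1})=\ell\text{ and }X_T\ge y\big)>1-\varepsilon .$$
We call the displayed event *success*.

For rational arguments, Go is r.e. Indeed, we can enumerate the finite sample spaces together with the filtration, $T$ and the $A_t$ up to time $\max T$. For each of them, the existence of suitable probabilities and values is a first-order statement about the real field, which is decidable by Tarski's theorem.

For $J\subseteq V$ and $x\in\mathbb R^{V\setminus J}$, let $x^M$ extend $x$ by the value $M$ on $J$.

**Proposition 3.1.** *A rule is unsound if and only if there are a location $\ell$, a set $J\subseteq V$ and $b\in\mathbb N$ such that*
$$\forall i\ge1\ \ \exists x\in(\mathbb Q\cap[0,b])^{V\setminus J},\,M\in\mathbb N\ \ \forall N\in\mathbb N:\quad \mathrm{Go}(\ell,\ x^M+2^{-i},\ x^N,\ 2^{-i}).\tag{1}$$
*In particular, soundness is in $\Pi^0_5$.*

*Proof.* Assume (1), with witnesses $x_i,M_i$. By compactness we may pass to a subsequence and renumber it so that $\|x_{i+1}-x_i\|_\infty\le2^{-i}$. Renumbering only weakens (1).

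Let piece $i$ be the instance given by (1) for $N=M_{i+1}$, with $4\cdot2^{-i}$ added to all components. On success, its last vector is at least
$$x_i^{M_{i+1}}+4\cdot2^{-i}\ \ge\ x_{i+1}^{M_{i+1}}+5\cdot2^{-(i+1)},$$
which dominates the first vector of piece $i+1$. Run independent pieces in succession. On success, lower the last vector to the first vector of the next piece and continue. On failure, stop. The result is an instance with $\mathbb P(T=\infty)\ge\prod_{i\ge1}(1-2^{-i})>0$.

Conversely, take a counterexample.

*Finding a recurrent region.* For $\ell$, $J$ and a Borel set $Q\subseteq\mathbb R^{V\setminus J}$, let $H(Q)$ be the event that, for every $N$, infinitely many $t<T$ satisfy
$$\mathrm{src}(A_t)=\ell,\qquad X_t|_{V\setminus J}\in Q,\qquad X_t|_J\ge N.$$
On $\{T=\infty\}$, some subsequence has a constant location and converges in $[0,\infty]^V$. Hence there are $\ell,J,b$ with $\mathbb P(H([0,b]^{V\setminus J}))>0$.

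Let $\varepsilon=2^{-i}$. Monotonicity in $N$ gives $H(Q\cup Q')=H(Q)\cup H(Q')$. So for some rational $x\in[0,b]^{V\setminus J}$, the event $H=H(x+[0,\varepsilon]^{V\setminus J})$ has positive probability. By Lévy's theorem, $\mathbb P(H\mid\mathcal F_t)\to1$ a.s. on $H$. Thus, for some $t$ and $M$, the event
$$\{T>t,\ \ \mathrm{src}(A_t)=\ell,\ \ X_t\le x^M+\varepsilon,\ \ \mathbb P(H\mid\mathcal F_t)>1-\varepsilon\}$$
has positive probability. Condition on it and discard the first $t$ steps.

*Truncating.* Given $N$, let $\tau$ be the first time $t\ge1$ with $t<T$, $\mathrm{src}(A_t)=\ell$ and $X_t\ge x^N$. Then $\mathbb P(\tau<\infty)>1-\varepsilon$. Choose an integer $K\ge b+M+1$ such that
$$G=\{\tau\le K\text{ and }X_t\le K\text{ for all }t\le\tau\}$$
has probability greater than $1-\varepsilon$. Let $T'$ be the minimum of $\tau$, $T$, $K$ and the first time at which an entry of $X_t$ exceeds $K$. Set $X_{T'}=0$ outside $G$, and $X_t=0$ for $t>T'$. This is a bounded instance with $T'\ge 1$, and it succeeds on $G$.

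*Making the space finite.* Let $\mathcal G_t\subseteq\mathcal F_t$ be the finite $\sigma$-algebra that records the transitions $A_s$ for $s\le t$ with $s<T'$, and, if $T'\le t$, whether $G$ occurred. Put $X'_t=\mathbb E[X_t\mid\mathcal G_t]$. The events $\{T'>t,A_t=a\}$ and $\{T'=t\}\cap G$ lie in $\mathcal G_t$. By the tower property, $X'$ therefore inherits the arc inequalities, the bound on $X_0$, and the bound $X_{T'}\ge x^N$ on $G$. This proves (1). ∎

## 4 Averaging Rules and Tokens

For the lower bound we first allow more general inequalities. In an *averaging rule*, a transition assigns to each component $p$ a finite set of *moves*. A move is a rational probability distribution $\kappa$ on $\{0,1\}\times V$. It imposes the inequality
$$\sum_{w,q}\kappa(w,q)\big(w+\mathbb E[X_{t+1}[q]\mid\mathcal F_t]\big)\le X_t[p].\tag{2}$$
Instances and soundness are defined as before.

We reason about such rules with a *token* that sits on a component. In each step it chooses an available move, samples $(w,q)$ from it, *pays* $w$, and goes to $q$. It is removed if no move is available or the process has terminated.

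Fix an instance, and place a token on $p$ at a stopping time $\tau$. Suppose that its move at time $t$ is determined by its component and by $A_\tau,\dots,A_t$. Averaging only over the token's own samples, let $u_t\in[0,1]^V$ be its distribution at time $t$, and let $\gamma_t$ be its expected payment in step $t$.

**Lemma 4.1.** *For every stopping time $\tau'\ge\tau$, a.s. on $\{\tau<\infty\}$,*
$$\mathbb E\Big[\sum_{\tau\le t<\tau'}\gamma_t+\mathbf 1_{\tau'<\infty}\;u_{\tau'}\cdot X_{\tau'}\ \Big|\ \mathcal F_\tau\Big]\le X_\tau[p].$$
*In particular, $\sum_{t\ge\tau}\gamma_t$ is a.s. finite.*

*Proof.* On $\{\tau\le t\}$, both $u_{t+1}$ and $\gamma_t$ are $\mathcal F_t$-measurable. Summing (2) with weights $u_t$ gives $\gamma_t+\mathbb E[u_{t+1}\cdot X_{t+1}\mid\mathcal F_t]\le u_t\cdot X_t$. So $u_t\cdot X_t+\sum_{\tau\le t'<t}\gamma_{t'}$ is a non-negative supermartingale from time $\tau$ on. Apply optional stopping. ∎

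Now fix an infinite path of transitions. Let $\mathrm{val}(t,p)$ be the supremum, over all strategies, of the expected total payment of a token placed on $p$ at time $t$. Call the path *cheap* if all these values are finite. In that case $X_t=\mathrm{val}(t,\cdot)$ satisfies (2).

The next lemma removes averaging. It adapts the simulation of chance by simultaneous moves from [9].

**Lemma 4.2.** *From an averaging rule $\mathcal A$ one can compute a size-change rule $\mathcal S$ such that:*

- *(a) if $\mathcal A$ has a cheap path, then $\mathcal S$ is unsound;*
- *(b) if $\mathcal A$ is sound, then $\mathcal S$ is sound.*

*Proof.* Let $d$ be a common denominator of all probabilities. Represent each move $\kappa$ as the distribution of $(w_\kappa(r),q_\kappa(r))$ for uniform $r\in\mathbb Z_d$. Add a component $(\kappa,r)$ for each $\kappa$ and $r$. Replace each transition $a$ by a new location $\ell_a$ and the following transitions:

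- $a'$, from $\mathrm{src}(a)$ to $\ell_a$, with arcs $(p,0,(\kappa,r))$ for all $p$, all moves $\kappa$ of $p$ in $a$, and all $r$;
- $(a,i)$ for each $i\in\mathbb Z_d$, from $\ell_a$ to $\mathrm{tgt}(a)$, with arcs $((\kappa,r),\,w_\kappa(r+i),\,q_\kappa(r+i))$ for all $\kappa,r$.

(a) Let $a_0a_1\dots$ be cheap. Take independent uniform $i_t\in\mathbb Z_d$, with $i_t$ revealed at time $2t+1$. Follow $a'_0\,(a_0,i_0)\,a_1'\,(a_1,i_1)\dots$ forever, with
$$X_{2t}[p]=\mathrm{val}(t,p),\qquad X_{2t+1}[\kappa,r]=w_\kappa(r+i_t)+\mathrm{val}(t+1,q_\kappa(r+i_t)),$$
and all other entries zero. The arcs of $a_t'$ hold by (2), because $r+i_t$ is uniform. The other arcs hold with equality.

(b) Take a counterexample for $\mathcal S$. We may assume that it starts at an old location and that $X_t=0$ for $t\ge T$. For old components put $Y_t[p]=X_{2t}[p]+\mathbf 1_{T>2t}$. On $\{T>2t,A_{2t}=a'\}$, every move $\kappa$ of $p$ in $a$ satisfies
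$$\sum_{w,q}\kappa(w,q)\big(w+\mathbb E[Y_{t+1}[q]\mid\mathcal F_{2t+1}]\big)\le1+\frac1d\sum_rX_{2t+1}[\kappa,r].$$
If $T>2t+1$, this follows by averaging the arcs of $A_{2t+1}$ over $r$. If $T=2t+1$, the left side is at most 1.

Given $\mathcal F_{2t}$, the right side has expectation at most $Y_t[p]$. So $Y$ is a counterexample for $\mathcal A$, with filtration $(\mathcal F_{2t})$ and stopping time $\lceil T/2\rceil$. ∎

## 5 Sampling from a Recursively Enumerable Relation

In this section we let a word present a distribution on tuples, in such a way that tokens can charge for tuples outside a given r.e. relation $R\subseteq\mathbb N^6$.

By Matiyasevich's theorem [22], there is an integer polynomial $\Phi(z_1,\dots,z_n)$, $n\ge6$, such that $R$ is the projection of its zero set in $\mathbb N^n$ to the first six coordinates. We use the letters $c_1,\dots,c_n,\circ,\bullet$ and two *terminators*, $!$ and $\#$.

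- A *record* is a word over $c_1,\dots,c_n$ followed by $\circ$. Functions are evaluated on a record at its vector $z$ of letter counts. Its *tuple* is $(z_1,\dots,z_6)$. It is *valid* if $\Phi(z)=0$.
- A *block* is a non-empty sequence of records followed by $\bullet$.
- A *stage* is a non-empty sequence of blocks followed by a terminator.

A *routine* is a finite probabilistic automaton with rational probabilities that reads a stage and pays 0 or 1 at each letter. We write $\mu(f)$ for $\int f\,d\mu$.

**Lemma 5.1.** *To every stage $\sigma$ one can assign a measure $\mu_\sigma$ of mass at most 1 on the tuples of its records, and a defect $\delta(\sigma)>0$, both independent of the terminator, such that:*

- *(a) $\mu_\sigma(R)\ge\frac12-\delta(\sigma)$.*
- *(b) For all $z\in R$ and $\varepsilon>0$, some stage with defect at most $\varepsilon$ has only records with tuple $z$.*
- *(c) For each of the quantities $\delta(\sigma)$, $\mu_\sigma(2^{z_i})$ and $\mu_\sigma(2^{-z_i})$, $i\le6$, there is a routine whose expected payment on every $\sigma$ is that quantity. There is also a routine that pays nothing and accepts with probability $\mu_\sigma(2^{-z_i})$.*

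*Proof.* Write $\Phi^2=P-Q$, where $P,Q$ have non-negative integer coefficients. Put
$$h=5(P+Q+1),\qquad g=10P+4.$$
Then $h\ge5$, $g\le2h$ and $g=h-1+5\Phi^2$. Hence
$$\ln\frac gh=\ln\Big(1-\frac1h\Big)\ge-\frac2h\ \text{ on valid records},\qquad \ln\frac gh\ge\ln\Big(1+\frac4h\Big)\ge\frac2h\ \text{ on invalid ones}.\tag{3}$$

*Blocks.* Let $\lambda>0$ be a rational constant, chosen below. For a block $\beta=\rho_1\dots\rho_r\bullet$, define a measure $\nu_\beta$ on its $r$ record occurrences, and an error term, by
$$\nu_\beta(\rho_i)=\lambda^{|\beta|}\prod_{j\ne i}h(\rho_j),\qquad \mathrm{err}(\beta)=\lambda^{|\beta|}\sum_i\prod_{j\ne i}g(\rho_j).$$
We claim that
$$\nu_\beta(\text{valid})\ge\tfrac12\nu_\beta(1)-\mathrm{err}(\beta).\tag{4}$$
This is clear if valid records carry more than half of the mass. Otherwise, since $\nu_\beta(\rho_i)$ is proportional to $1/h(\rho_i)$, the sum of $1/h$ over invalid records is at least the sum over valid ones. Then (3) gives $\prod_j g(\rho_j)\ge\prod_j h(\rho_j)$. Together with $1/g\ge1/(2h)$ this yields $\mathrm{err}(\beta)\ge\frac12\nu_\beta(1)$, which proves (4).

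*An automaton for blocks.* Call a function on words *weighted* if it is computed by a finite automaton with non-negative rational weights. Weighted functions include the indicators of regular languages. They are closed under sum, pointwise product, Cauchy product, and the star of functions vanishing on the empty word [5, Chapter 1].

Let $\hat f$ equal $f$ on records and 0 on other words. Then $\hat g$ and $\hat h$ are weighted. So is $\hat f$ for each $f$ in the list
$$1,\qquad 2^{z_i},\qquad 2^{-z_i},\qquad 1-2^{-z_i}\qquad(i\le6).$$
Factorization into records is unique. Hence the values of $\hat h^*\hat f\hat h^*$ and $\hat g^*\hat1\hat g^*$ on $\rho_1\dots\rho_r$ are $\lambda^{-|\beta|}\nu_\beta(f)$ and $\lambda^{-|\beta|}\mathrm{err}(\beta)$.

Take the disjoint union of automata for these finitely many functions. Move the initial weights onto the first step from a fresh initial state. Move the final weights onto $\bullet$-steps leading to a separate *outcome* for each function. Multiply all weights by $\lambda$, chosen so that the weights leaving any state on any letter sum to at most $\frac12$. Send the missing probability to a neutral outcome, which waits for the end of the block.

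On $\beta$, this probabilistic automaton produces outcome $f$ with probability $\nu_\beta(f)$, and outcome "err" with probability $\mathrm{err}(\beta)$. Also $0<\nu_\beta(1)\le\frac12$.

*Stages.* For a stage with blocks $\beta_1,\dots,\beta_l$, put $\pi_i=\prod_{j<i}(1-\nu_{\beta_j}(1))$ and
$$\mu_\sigma=\sum_{i\le l}\pi_i\,\nu_{\beta_i},\qquad\delta(\sigma)=\pi_{l+1}+\sum_{i\le l}\pi_i\,\mathrm{err}(\beta_i),$$
where each record is mapped to its tuple. The mass of $\mu_\sigma$ is $1-\pi_{l+1}$, so (4) gives (a).

For (b), take a valid record $\rho$ with tuple $z$, and let $\beta=\rho^r\bullet$. Then $\mathrm{err}(\beta)=(1-1/h(\rho))^{r-1}\nu_\beta(1)$. A stage made of $l$ copies of $\beta$ has defect at most
$$(1-\nu_\beta(1))^l+(1-1/h(\rho))^{r-1}.$$
Choose $r$ large, and then $l$ large.

For (c), run the block automaton on successive blocks until outcome $1$ occurs, and then idle. Block $i$ is reached with probability $\pi_i$. Paying at each outcome $f$ costs $\mu_\sigma(f)$. Paying at each outcome "err", and at the terminator if still running, costs $\delta(\sigma)$.

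For the last routine let $f=2^{-z_i}$. Stop instead at the outcomes $f$ and $1-f$, whose total probability is again $\nu_\beta(1)$, and accept in the first case. ∎

## 6 The Lower Bound

### 6.1 A Normal Form

Fix a $\Sigma^0_5$-complete set $C$. Every $\Pi^0_2$ predicate can be put in the form "for infinitely many $v$". So there is a decidable $\theta$ with
$$e\in C\iff\exists b\ \forall k\ \exists u:\ \theta(e,b,k,u,v)\text{ holds for infinitely many }v.$$
Our rule will bound $b$ but will not keep it constant. We therefore need negative instances to stay negative when finitely many values of $b$ are combined.

**Lemma 6.1.** *There are sets $W^e_{b,k}\subseteq\mathbb N$, r.e. uniformly in $e,b,k$, such that:*

- *(a) if $e\in C$, then for some $b$ all the sets $W^e_{b,k}$ are cofinite;*
- *(b) if $e\notin C$, then for every $b^*$ there is $k^*$ such that $\bigcup_{b\le b^*,\,k\ge k^*}W^e_{b,k}$ has infinite complement.*

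*Proof.* Identify $\mathbb N$ computably with the set of triples $(F,u,v)$, where $F\subseteq\{0,\dots,u\}^2$. Call $v$ a *hit* for $(F,u)$ if $v=0$, or if $\theta(e,b,k,u',v)$ holds for some $(b,k)\in F$ and $u'\le u$. Call $(F,u,v)$ *final* if $v$ is the largest hit for $(F,u)$. This is a $\Pi^0_1$ property.

Let $W^e_{b,k}$ contain all triples except the final ones whose $F$ contains a pair $(b,k')$ with $k'\le k$.

(a) Take a witness $b$, and a witness $u_k$ for each $k$. A triple outside $W^e_{b,k}$ has $u<\max_{k'\le k}u_{k'}$, since otherwise there would be infinitely many hits. This leaves finitely many pairs $(F,u)$, each with at most one final triple.

(b) For each $b\le b^*$ choose $k_b$ for which no $u$ is a witness. Let $F=\{(b,k_b):b\le b^*\}$ and $k^*=\max_bk_b$. For every large $u$, the pair $(F,u)$ has finitely many hits, and hence a final triple. All these triples lie outside the union. ∎

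### 6.2 The Rule

Apply Lemma 5.1 to the r.e. relation
$$R=\{(e,b,k,m,M,N):\ m\ge1,\ \ \lfloor\log_2m\rfloor\in W^e_{b,k},\ \ M=m^2,\ \ N=m^2+3m+1\}.$$
Inside $\mu_\sigma(\cdot)$, the letters $b,k,m,M,N$ denote these coordinates.

We define an averaging rule $\mathcal A_e$. Its locations and transitions form a trim finite automaton for the stages in which every record has exactly $e$ letters $c_1$, with every terminator leading back to the initial location. A *round* is a sequence of stages up to and including one that ends in $\#$.

The moves of a transition depend only on its letter. The components are a *counter* $p_0$, a *dead* component without moves, the *hubs* listed below, and the states of their routines. A token on $p_0$ pays 1 and stays there at every letter except $\#$, where it has no move.

Each hub offers one or two routines, and its moves are the first moves of these routines. On a terminator, every routine leads from each of its states to a hub or to the dead component. To *skip* is to read a stage without paying.

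| Hub | Behaviour on a stage $\sigma$ (payments are expected values) |
|---|---|
| $p_1$ | Pay $\delta(\sigma)$ and return to $p_1$. |
| $p_2$ | Pay $\mu_\sigma(2^{-m})$ and return to $p_2$. |
| $p_3$ | Without paying, go to $p_3^+$ with probability $\mu_\sigma(2^{-N})$, and otherwise to $p_3^-$. |
| $p_3^+$ | Pay $\mu_\sigma(2^{M})$ and go to $p_3$. |
| $p_3^-$ | Skip and go to $p_3$. |
| $p_4$ | Either skip and return to $p_4$, or pay $\mu_\sigma(2^b)$ and go to the dead component. |
| $p_5$ | Either skip and return to $p_5$, or pay $\mu_\sigma(2^{-k})$ and then go to $p_5$ on $\#$ and to $p_5'$ on $!$. |
| $p_5'$ | Skip, and go to $p_5$ on $\#$ and to $p_5'$ on $!$. |

Thus a token can test $b$ once in its lifetime, and $k$ once per round, at stages of its choice.

### 6.3 Positive Instances

**Lemma 6.2.** *If $e\in C$, then $\mathcal A_e$ has a cheap path.*

*Proof.* Take $b$ from Lemma 6.1(a). For $s$ at least some $s_0\ge1$, let $k_s$ be the largest $k\le s$ with $\lfloor\log_2s\rfloor\in W^e_{b,k}$. Then $k_s\to\infty$. By Lemma 5.1(b), choose a stage $\sigma_s$ with defect at most $2^{-s}$ whose records all have the tuple
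$$(e,\ b,\ k_s,\ s,\ s^2,\ s^2+3s+1).$$
Choose $s_0<s_1<\dots$ such that $k_s\ge j$ for $s\ge s_j$. Choose the terminators so that round $j$ consists of the $\sigma_s$ with $s_j\le s<s_{j+1}$. Consider the path $\sigma_{s_0}\sigma_{s_0+1}\dots$, and a token placed anywhere at any time.

A token on $p_0$ is removed at the next $\#$. Any other token pays at most 1 per letter until the next terminator, after which it is on a hub or can no longer pay. From a hub at the start of $\sigma_s$, its expected payment under any strategy is at most:

- $\sum_i2^{-i}$ from $p_1$ or $p_2$;
- $2^{s^2}+\sum_i2^{-(i^2+3i+1)}2^{(i+1)^2}=2^{s^2}+\sum_i2^{-i}$ from $p_3$, $p_3^+$ or $p_3^-$;
- $2^b$ from $p_4$;
- $\sum_j2^{-j}$ from $p_5$ or $p_5'$.

All these bounds are finite. ∎

### 6.4 Negative Instances

Fix an instance of $\mathcal A_e$. For $s\ge1$, let $\tau_s$ be the time just after the $s$-th terminator, or $\infty$ if there is none. Put $\mathcal G_s=\mathcal F_{\tau_s}$. Let $\mu_s$ and $\delta_s$ be the measure and defect of the stage read between $\tau_s$ and $\tau_{s+1}$, or zero if $\tau_{s+1}=\infty$. Both are $\mathcal G_{s+1}$-measurable.

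**Lemma 6.3.** *Almost surely on $\{T=\infty\}$, there are infinitely many rounds, and*
$$\sum_s\Big(\delta_s+\mu_s(2^{-m})+\mu_s(2^{-N})\,\mu_{s+1}(2^M)\Big)<\infty,\tag{5}$$
$$\sup_s\ \mathbb E[\mu_s(2^b)\mid\mathcal G_s]<\infty,\tag{6}$$
$$\mathbb E[\mu_s(2^{-k})\mid\mathcal G_s]\to0.\tag{7}$$

*Proof.* We apply Lemma 4.1 repeatedly. Tokens placed on $p_0$ at times $0,1,2,\dots$ show that $\#$ occurs infinitely often. Tokens placed on $p_1,p_2,p_3$ at $\tau_1$, and on $p_3$ at $\tau_2$, give (5).

Let $Y_s=X_{\tau_s}[p_4]$ and $U_s=X_{\tau_s}[p_5]$, both taken to be zero if $\tau_s=\infty$. Tokens that skip show that these are non-negative supermartingales for $(\mathcal G_s)$. They therefore converge a.s. to finite limits. A token that leaves $p_4$ to pay in stage $s$ gives $\mathbb E[\mu_s(2^b)\mid\mathcal G_s]\le Y_s$. This proves (6).

For (7), let $s^+>s$ be the first index after $s$ at which a round starts. Let $Z_s=U_{s^+}$, or $Z_s=0$ if there is no such index. A token that leaves $p_5$ to pay in stage $s$ gives
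$$\mathbb E[\mu_s(2^{-k})\mid\mathcal G_s]+\mathbb E[Z_s\mid\mathcal G_s]\le U_s.\tag{8}$$
Let $U_\infty=\lim_s U_s$. Then $Z_s\to U_\infty$ a.s., since infinite runs have infinitely many rounds, and on finite runs both sequences are eventually zero.

For each $j$, Lévy's theorem applied to $\min(j,\inf_{i\ge j}Z_i)$ gives
$$\liminf_s\mathbb E[Z_s\mid\mathcal G_s]\ge\min\big(j,\inf_{i\ge j}Z_i\big).$$
The right side tends to $U_\infty$ as $j\to\infty$. Now (8) implies (7). ∎

**Lemma 6.4.** *If $e\notin C$, then $\mathcal A_e$ is sound.*

*Proof.* Suppose that $\mathbb P(T=\infty)>0$. By Lemma 6.3, there are $b^*$ and an event $E\subseteq\{T=\infty\}$ of positive probability on which all conclusions of that lemma hold and the supremum in (6) is at most $2^{b^*-7}$.

Take $k^*$ from Lemma 6.1(b), and let $I$ be the infinite complement of the union in that lemma. Call a tuple *wild* if $b>b^*$ or $k<k^*$. Call stage $s$ wild if $\mu_s(\text{wild})\ge\frac18$. We show that long early runs of wild stages are improbable, and then that they are unavoidable on $E$.

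*Long runs are improbable.* The indicator of wild tuples is at most $2^{b-b^*}+2^{k^*-k}$. So on $E$, for all large $s$, we have $\mathbb E[\mu_s(\text{wild})\mid\mathcal G_s]\le2^{-6}$. By Markov's inequality,
$$\mathbb P(\text{stage }s\text{ is wild}\mid\mathcal G_s)\le\tfrac18.\tag{9}$$
Let $B_s$ be the event that stage $s$ is wild and (9) holds. Then $B_s\in\mathcal G_{s+1}$, and $\mathbb P(B_s\mid\mathcal G_s)\le\frac18$ almost everywhere, not only on $E$. Hence the event
$$D_r=\bigcup_{1\le s\le2\cdot4^r}\big(B_s\cap\dots\cap B_{s+r-1}\big)$$
has probability at most $2\cdot4^r\cdot8^{-r}$. By the Borel–Cantelli lemma, a.s. only finitely many $D_r$ occur.

*Choosing a tuple from each stage.* Fix an outcome in $E$. For large $s$ we have $\delta_s<\frac18$, so $\mu_s(R)>\frac38$ by Lemma 5.1(a). For each $f\in\{2^{-m},2^{-N},2^M\}$, the tuples with $f>16\,\mu_s(f)$ have mass at most $\frac1{16}$. Removing them from $R$ leaves mass greater than $\frac3{16}$.

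Pick a remaining tuple $(e,b_s,k_s,m_s,M_s,N_s)$ in the support of $\mu_s$. If stage $s$ is not wild, pick one that is not wild. This is possible because $\frac3{16}>\frac18$.

By (5), both $\sum_s2^{-m_s}$ and $\sum_s2^{M_{s+1}-N_s}$ converge. Choose $s_0$ such that $\sum_{s\ge s_0}2^{-m_s}\le1$, and such that (9) and $M_{s+1}\le N_s$ hold for all $s\ge s_0$. The last inequality says
$$m_{s+1}^2\le m_s^2+3m_s+1<(m_s+2)^2.$$
Thus $m_s\to\infty$, while $m_{s+1}\le m_s+1$ for $s\ge s_0$.

*Long runs are unavoidable.* Take $n\in I$ so large that $r=2^n$ satisfies $r>m_{s_0}$ and $4^r\ge s_0$. Let $s'\ge s_0$ be the first index with $m_{s'}\ge2r$. Each index in $[s_0,s')$ contributes at least $4^{-r}$ to a sum bounded by 1. Hence $s'\le s_0+4^r\le2\cdot4^r$.

Since $m_s$ increases by at most 1 per stage, we have $s'-r\ge s_0$ and
$$r\le m_s<2r\qquad\text{for }s'-r\le s<s'.$$
For these $s$, membership of the chosen tuple in $R$ gives $n\in W^e_{b_s,k_s}$. As $n\in I$, the tuple is wild. Hence the stage is wild and $B_s$ occurs. So $D_r$ occurs for infinitely many $r$ throughout $E$, which contradicts $\mathbb P(E)>0$. ∎

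### 6.5 Proof of Theorem 2.5

Membership in $\Pi^0_5$ is Proposition 3.1. Let $\mathcal S_e$ be obtained from $\mathcal A_e$ by Lemma 4.2. By Lemmas 6.2 and 6.4, $\mathcal S_e$ is sound if and only if $e\notin C$.

*Class 1.* The moves of $\mathcal A_e$ depend only on letters, so the components and the set of possible graphs of $\mathcal S_e$ do not depend on $e$.

To check the size-change condition, fix an infinite path of $\mathcal S_e$. By choosing $r$ to suit the next transition $(a,i)$, a thread can realize any outcome that has positive probability under any available move. If $\#$ occurs finitely often, a thread through $p_0$ takes infinitely many strict arcs. Otherwise there are infinitely many stages. Each has positive defect, so a thread through $p_1$ can take a strict arc in each of them.

*Class 2.* Given a rule $\mathcal S$, merge all its locations. For each former location $\ell$, add a component $q_\ell$. To each transition $a$ add the arcs $(q_\ell,w,q_{\mathrm{tgt}(a)})$, where $w=0$ if $\ell=\mathrm{src}(a)$ and $w=1$ otherwise. Here sources and targets refer to $\mathcal S$.

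A counterexample for $\mathcal S$ extends to the new rule: set $X_t[q_\ell]=1$ if $t<T$ and $\ell\neq\mathrm{src}(A_t)$, and $X_t[q_\ell]=0$ otherwise.

Conversely, take a counterexample for the new rule. A token on the new components pays 1 whenever $\mathrm{src}(A_t)\ne\mathrm{tgt}(A_{t-1})$. By Lemma 4.1, this a.s. happens finitely often. So for some $t_0$, with positive probability the run is infinite and has no mismatch after $t_0$. Starting at $t_0$ and stopping at the next mismatch gives a counterexample for $\mathcal S$. ∎

## 7 Consequences for Termination Proving

**Corollary 7.1.** *Every $\Sigma^0_5$ set of sound size-change rules omits infinitely many sound rules.*

*Proof.* Otherwise a $\Pi^0_5$-complete set would be $\Sigma^0_5$, contradicting the strictness of the arithmetical hierarchy. ∎

This covers any method that justifies a rule by a finite, mechanically checkable translation into LexRSMs. It still applies if the checker has a $\Pi^0_2$ oracle, such as almost-sure termination of discrete programs, because the accepted rules then form a $\Sigma^0_3$ set.

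Restricting attention to affine programs does not remove the hardness.

**Corollary 7.2.** *For every $e$ one can compute an affine loop with nondeterministic assignments and rational branching probabilities such that:*

- *under every scheduler, its variables at the loop head form an instance of $\mathcal S_e$;*
- *it terminates a.s., for all inputs and schedulers, if and only if $\mathcal S_e$ is sound.*

*Proof.* Let $d$ be as in Lemma 4.2. The loop stores a vector $x\ge1$ and a transition $a$. For each $r\in\mathbb Z_d$, its body nondeterministically chooses a vector $y^r\ge1$ and a transition $a^r$ that can follow $a$. It then tests whether $\frac1d\sum_ry^r[q]\le x[p]-w$ for all arcs $(p,w,q)$ of $a$. If so, it draws $r$ uniformly and sets $(x,a):=(y^r,a^r)$. If not, it sets $x:=0$ and exits.

In both cases the arcs hold in expectation, so soundness implies a.s. termination. If $\mathcal S_e$ is unsound, then $e\in C$. A scheduler can then reproduce the counterexample of Lemma 4.2(a), with 1 added to all components. ∎

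Call an instance *computable* if each $\mathcal F_t$ is finite and an algorithm, given $t$, lists its atoms together with their parents, their rational probabilities, the rational values of $X_t$, and the values of $\mathbf 1_{T>t}$ and $A_t$. For example, consider a single loop with rational input, arithmetic and branching probabilities, and with no nondeterminism or sampling. An instance read off from its variables is computable.

**Corollary 7.3.** *For infinitely many $e$, the rule $\mathcal S_e$ fails on an affine loop with nondeterministic assignments, although every computable instance of it terminates a.s.*

*Proof.* A computable counterexample exists if and only if there are an algorithm and a rational $\eta>0$ with the following property. For every $t$, the algorithm halts on $0,\dots,t$, its outputs satisfy Definition 2.2 up to time $t$, and $\mathbb P(T>t)\ge\eta$. So the indices $e$ with a computable counterexample form a $\Sigma^0_3$ subset of $C$. As $C$ is not $\Sigma^0_3$, this subset omits infinitely many elements of $C$. Apply Corollary 7.2. ∎

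## 8 Related Work

*Multi-dimensional supermartingales.* Extensions of LexRSMs [2] weaken the non-negativity requirement [10, 24] or treat $\omega$-regular properties [17]. Closest to our rules are the path-complete certificates of Abate, Debauche, Giacobbe and Roy [1]. Their ranking conditions are strict arcs read in expectation. They prove soundness when the sequence of modes is fixed in advance, and they point out the problem with maxima seen in Example 2.4. In our setting the transitions may depend on past outcomes.

Majumdar and Sathiyanarayana [21] give a relatively complete rule for discrete programs with bounded nondeterminism. This does not conflict with Corollary 7.1, which concerns the set of sound rules and not the set of terminating programs.

*Complexity of termination.* Besides the $\Pi^0_2$-completeness of almost-sure termination, Kaminski and Katoen [16] show that finite expected runtime on all inputs is $\Pi^0_3$-complete. With nondeterminism, positive termination is $\Pi^1_1$-complete [20]. For non-probabilistic programs, Ben-Amram [4] shows that size-change termination becomes undecidable with arbitrary integer differences on the arcs. Our arcs use only the two classical labels.

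*Probabilistic automata and games.* Checking a computation by comparing very small probabilities over many repetitions goes back to Freivalds [12] and to Condon and Lipton [11]. This idea underlies undecidability results for probabilistic Büchi automata [3] and for the value 1 problem [14]. Chadha, Sistla and Viswanathan [6] show that emptiness of probabilistic Büchi automata is $\Sigma^0_2$-complete; see also [8]. Lemma 5.1 combines this idea with the classical encoding of Diophantine equations in weighted automata [23].

The gadget in Lemma 4.2 comes from Chatterjee, Doyen, Gimbert and Henzinger [9], who use it to prove undecidability for partial-observation games with deterministic transitions. Our tokens resemble the stochastic resolvers of [15]. To our knowledge, the characterization in Section 3 and the reduction in Section 6, which together locate the problem at the fifth level, are new.

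## 9 Conclusion and Future Work

The lexicographic rule of [2] belongs to a class of sound rules that is $\Pi^0_5$-complete, whereas the classical size-change condition is PSPACE-complete. Every effective generalization within this class is therefore incomplete.

Our fixed set of components is large, because it encodes a Diophantine equation. We do not know the least number of components for which the lower bound holds. It would also be interesting to determine the complexity of soundness when instances are required to have bounded differences, or a bounded expected increase as in [2].
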